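# A Simple Parameterized Approximation Algorithm for Doubly Constrained Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly constrained fair $k$-median problem (DF-$k$-MED) prescribes how many facilities of each demographic group are opened, and bounds the share of each group in every cluster. Wu, Feng, Huang and Wang gave a randomized $(4+\epsilon)$-approximation with fairness violation by one, running in time $(O(\epsilon^{-2}k\log k))^k n^{O(1)}$. Their proof combines a coreset, an enumeration of leaders and radii, and submodular maximization under two matroid constraints. We give a short proof that uses none of these tools. Our algorithm repeats one step $k$ times: it samples a client in proportion to its distance from the open facilities, and opens the nearest unopened facility of a randomly chosen available color. The analysis of this step needs only the triangle inequality and Markov's inequality. The clients are then assigned by a standard flow rounding, which we also prove. The argument yields the better ratio $3+\epsilon$ in time $(O(\epsilon^{-2}k))^k n^{O(1)}$, with the same fairness violation.

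## 1 Introduction

In the metric $k$-median problem, one opens $k$ facilities and connects each client to one of them so that the total connection distance is as small as possible. Since the problem is NP-hard and $k$ is often small, it is natural to look for approximation algorithms running in FPT$(k)$-time, that is, in time $g(k)n^{O(1)}$ on $n$ points.

When the points carry demographic labels, called colors, fairness can be required of the clusters or of the facilities. *Group fairness* bounds the proportion of each color in each cluster. *Data summarization fairness* sets a quota on the opened facilities of each color. [Dickerson *et al.*, 2023] imposed both requirements together for the $k$-center objective. We consider the $k$-median version, denoted by DF-$k$-MED.

The study of group fairness began with [Chierichetti *et al.*, 2017]. [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] showed that a $\rho$-approximate $k$-median solution can be made group fair, up to a small additive violation, with ratio $\rho+2$ and without changing its facilities.

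Data summarization fairness was studied for $k$-center by [Kleindessner *et al.*, 2019]. For $k$-median it is a special case of the matroid median problem, for which [Cohen-Addad *et al.*, 2019] stated a $(2+\epsilon)$-approximation in FPT$(k)$-time. Their framework computes a coreset, guesses a leader and a radius for each optimal facility, and maximizes a submodular function. Within this framework, the ratio $1+2/e+\epsilon$ was reached by [Thejaswi *et al.*, 2022] for color requirements, with the number of facility colors as a second parameter, and by [Inamdar, 2026] for arbitrary matroids.

For DF-$k$-MED, [Wu *et al.*, 2025] used the same framework to obtain a randomized $(4+\epsilon)$-approximation with fairness violation by one in time $(O(\epsilon^{-2}k\log k))^k n^{O(1)}$. One can also reach $3+2/e+\epsilon$ in FPT$(k)$-time by applying the $\rho+2$ reduction to [Inamdar, 2026], or to [Thejaswi *et al.*, 2022] after deleting the colors with quota zero. In polynomial time, [Funk *et al.*, 2026] obtained the ratio $10.081$ for a closely related formulation, using a matroid median algorithm as a subroutine. Each of these routes relies on substantial machinery to choose the facilities. We ask whether the theorem of [Wu *et al.*, 2025] has a direct and elementary proof.

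### 1.1 Our Contributions

We give such a proof.

- The facilities are chosen by $k$ rounds of distance sampling. There is no coreset, no initial approximate solution, no guessing of distances, no bound on the aspect ratio, and no submodular or matroid optimization.
- The proof consists of three short lemmas. The only outside results it uses are the polynomial-time solvability of linear programs and the integrality of minimum-cost flows.

Table 1 compares the guarantees, and the formal statement follows.

| Approximation | Time | Choice of facilities | Reference |
|---|---|---|---|
| $4+\epsilon$ | $(O(\epsilon^{-2}k\log k))^k n^{O(1)}$ | Coreset, guessing, submodular maximization | [Wu *et al.*, 2025] |
| $3+2/e+\epsilon$ | FPT$(k)$ | Coreset, guessing, submodular maximization | Combination described above |
| $3+\epsilon$ | $(O(\epsilon^{-2}k))^k n^{O(1)}$ | Distance sampling | Theorem 1 |

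Table 1: Parameterized algorithms for DF-$k$-MED with fairness violation by one.

**Theorem 1.** *Let $0<\epsilon\le 1$. There is a randomized algorithm that, given a feasible instance of* DF-$k$-MED*, runs in time $k!\,(90/\epsilon^2)^k\, n^{O(1)}$ and returns a solution that meets the facility quotas exactly and has fairness violation by one. With probability at least $1-e^{-n}$, its cost is at most $3+\epsilon$ times the optimal cost.*

Since $k!\le k^k$, this implies the main theorem of [Wu *et al.*, 2025]. In fact, the single choice $\epsilon=1$ already gives a $4$-approximation in time $(90k)^k n^{O(1)}$.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The facility set $\mathcal F$ and the client set $\mathcal C$ lie in a metric space with distance $d$, and $n=|\mathcal F\cup\mathcal C|$. For $u\in\mathcal F\cup\mathcal C$ and nonempty $\mathcal H\subseteq\mathcal F$, let $d(u,\mathcal H)=\min_{f\in\mathcal H}d(u,f)$. We define $d(u,\emptyset)$ to be the diameter of $\mathcal F\cup\mathcal C$. Then, for every $\mathcal H$ including the empty set, we have $d(u,\mathcal H)\le d(u,v)+d(v,\mathcal H)$, and $d(u,\mathcal H)$ does not increase when $\mathcal H$ grows.

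To *$D$-sample with respect to $\mathcal H$* is to draw a client $c$ with probability proportional to $d(c,\mathcal H)$. If all these distances are zero, an arbitrary client is returned.

**Definition 2** (the DF-$k$-MED problem)**.** *The facilities are partitioned into colors $\mathcal F_1,\dots,\mathcal F_t$, with nonnegative integer quotas $k_1,\dots,k_t$ summing to $k$. The clients are partitioned into colors $\mathcal C_1,\dots,\mathcal C_m$, with bounds $\beta_h\le\alpha_h$ for $h\in[m]$. A feasible solution is a set $\mathcal H$ of $k$ facilities and a mapping $\phi:\mathcal C\to\mathcal H$ such that*

1. *$|\mathcal H\cap\mathcal F_h|\le k_h$ for all $h\in[t]$, and*
2. *$\beta_h|\phi^{-1}(f)|\le|\phi^{-1}(f)\cap\mathcal C_h|\le\alpha_h|\phi^{-1}(f)|$ for all $f\in\mathcal H$ and $h\in[m]$.*

*The cost to be minimized is $\sum_{c\in\mathcal C}d(c,\phi(c))$.*

As in the linear program and the analysis of [Wu *et al.*, 2025], an opened facility may receive no clients. This differs from [Dickerson *et al.*, 2023; Funk *et al.*, 2026], who require nonempty clusters.

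A *fractional assignment* to $\mathcal H$ consists of numbers $x_{cf}\ge0$ with $\sum_{f\in\mathcal H}x_{cf}=1$ for every client $c$. For $\mathcal A\subseteq\mathcal C$, let $x_f(\mathcal A)=\sum_{c\in\mathcal A}x_{cf}$. We call $x$ *fair* if

$$\beta_h\,x_f(\mathcal C)\le x_f(\mathcal C_h)\le\alpha_h\,x_f(\mathcal C)\qquad\text{for all } f\in\mathcal H,\ h\in[m].\tag{1}$$

[Wu *et al.*, 2025] measure violation in the following sense, which is due to [Bercea *et al.*, 2019].

**Definition 3** (fairness violation by one)**.** *A mapping $\phi:\mathcal C\to\mathcal H$ has fairness violation by one if there is a fair fractional assignment $x$ to $\mathcal H$ such that, for all $f\in\mathcal H$ and all $\mathcal A\in\{\mathcal C,\mathcal C_1,\dots,\mathcal C_m\}$,*

$$\lfloor x_f(\mathcal A)\rfloor\le|\phi^{-1}(f)\cap\mathcal A|\le\lceil x_f(\mathcal A)\rceil .$$

We use two classical facts.

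**Theorem 4** (see [Schrijver, 2003])**.** *Linear programs can be solved in polynomial time. If a minimum-cost flow problem with integer supplies, demands, and lower and upper arc bounds has a feasible flow, then an integral feasible flow of no larger cost can be found in polynomial time.*

For the analysis, fix an optimal solution with facilities $f_1^*,\dots,f_k^*$, corresponding clusters $\mathcal O_1^*,\dots,\mathcal O_k^*$, and cost $opt$. Let $w_i=|\mathcal O_i^*|$, and let $r_i$ be the average distance from a client of $\mathcal O_i^*$ to $f_i^*$, with $r_i=0$ if the cluster is empty. Thus $opt=\sum_{i}w_ir_i$.

Let $h_1,\dots,h_k$ be a list of facility colors in which each color $h$ appears $k_h$ times. The quotas sum to $k$, so every feasible solution meets them with equality. We may therefore number the optimal facilities so that

$$f_i^*\in\mathcal F_{h_i}\qquad\text{for all } i\in[k].\tag{2}$$

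## 3 An Overview of Our Algorithm

A union of disjoint fair clusters is fair. Given any facility set $\mathcal H$, we can thus send each optimal cluster, as a whole, to the facility of $\mathcal H$ nearest to its center. The extra cost is at most

$$\Psi(\mathcal H)=\sum_{i\in[k]}w_i\,d(f_i^*,\mathcal H).$$

It suffices to find a set $\mathcal H$ that meets the quotas and has $\Psi(\mathcal H)\le(2+\epsilon)opt$.

The algorithm cannot evaluate $\Psi$, but it can reduce it by sampling. As long as $\Psi(\mathcal H)$ is too large, a $D$-sampled client has probability $\Omega(\epsilon^2)$ of being close to some $f_i^*$ that is still far from $\mathcal H$. We guess $i$ and open the facility of color $h_i$ nearest to that client. The new facility is close to $f_i^*$ and uses the same unit of quota as $f_i^*$. After $k$ successful rounds, no optimal facility is far from $\mathcal H$.

The ingredients come from earlier work.

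- Distance sampling is due to [Ostrovsky *et al.*, 2006; Arthur and Vassilvitskii, 2007]. Lemma 5 adapts to $\Psi$ the argument of [Aggarwal *et al.*, 2009] that either the current solution is cheap or the next sample is likely to fall near the center of a badly served cluster. See [Pulyassary and Swamy, 2026] for a recent use of that argument.
- The closest work in method is [Goyal *et al.*, 2020]. They open facilities near sampled clients and obtain the ratio $3+\epsilon$ in time $(k/\epsilon)^{O(k)}n^{O(1)}$ under constraints on the clusters. Their algorithm starts from an approximate $k$-median solution and has no facility quotas. [Feng *et al.*, 2020] also use sampling to find clients near the optimal facilities of constrained problems.
- Reducing color requirements to a choice of one facility from each of $k$ groups appears in [Thejaswi *et al.*, 2022; Gadekar and Thejaswi, 2025].
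- The merging and rounding in Lemma 7 follow [Bercea *et al.*, 2019; Bera *et al.*, 2019], and are also used by [Wu *et al.*, 2025].

Our contribution is to fill the quotas during the sampling itself and to measure progress by $\Psi$, so that one short argument covers both fairness constraints.

## 4 Parameterized Algorithm for Doubly Constrained Fair Clustering

Algorithm 1 describes one trial. Steps 1–6 choose the facilities, and step 7 assigns the clients. The full algorithm runs independent trials and keeps the cheapest result.

**Algorithm 1:** One trial for the DF-$k$-MED problem

**Input:** A feasible instance and the color list $h_1,\dots,h_k$
**Output:** A pair $(\mathcal H,\phi)$

1. $\mathcal H\leftarrow\emptyset$ and $U\leftarrow[k]$;
2. **while** $U\ne\emptyset$ **do**
3. &emsp; $D$-sample a client $c$ with respect to $\mathcal H$;
4. &emsp; Independently choose $i\in U$ uniformly at random;
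5. &emsp; Let $f$ be a facility of $\mathcal F_{h_i}\setminus\mathcal H$ nearest to $c$;
6. &emsp; $\mathcal H\leftarrow\mathcal H\cup\{f\}$ and $U\leftarrow U\setminus\{i\}$;
7. Compute $\phi:\mathcal C\to\mathcal H$ by Lemma 7;
8. **return** $(\mathcal H,\phi)$.

Color $h$ is requested exactly $k_h$ times, and $|\mathcal F_h|\ge k_h$ by (2). Hence step 5 is always possible, and the final set $\mathcal H$ contains exactly $k_h$ facilities of each color $h$.

### 4.1 Finding Feasible Facilities

Let $R_i=(1+\epsilon/4)r_i$, and define the *core* of the $i$-th cluster as

$$\mathcal K_i=\{c\in\mathcal O_i^*: d(c,f_i^*)\le R_i\}.$$

By Markov's inequality and $\epsilon\le1$,

$$|\mathcal K_i|\ge\Big(1-\frac1{1+\epsilon/4}\Big)w_i\ge\frac{\epsilon}{5}\,w_i.\tag{3}$$

This also holds when $r_i=0$, since then $\mathcal K_i=\mathcal O_i^*$.

We say that $\mathcal H$ *settles* the index $i$ if $d(f_i^*,\mathcal H)\le2R_i$, and that $\mathcal H$ is *good* if $\Psi(\mathcal H)\le(2+\epsilon)opt$. Both properties persist when facilities are added to $\mathcal H$. The settled indices contribute little to $\Psi(\mathcal H)$:

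$$\sum_{i\text{ settled}}w_i\,d(f_i^*,\mathcal H)\le\sum_{i\in[k]}2w_iR_i=(2+\epsilon/2)\,opt.\tag{4}$$

In particular, a set that settles every index is good.

**Lemma 5.** *Suppose that $\mathcal H\subseteq\mathcal F$ is not good. With probability at least $p=\epsilon^2/90$, a client $D$-sampled with respect to $\mathcal H$ lies in $\mathcal K_i$ for some unsettled index $i$.*

*Proof.* Write $\Psi=\Psi(\mathcal H)$, so that $0\le opt<\Psi/(2+\epsilon)$. By (4),

$$\sum_{i\text{ unsettled}}w_i\,d(f_i^*,\mathcal H)\ge\Psi-\frac{2+\epsilon/2}{2+\epsilon}\,\Psi\ge\frac{\epsilon}{6}\,\Psi .$$

If $i$ is unsettled and $c\in\mathcal K_i$, then

$$d(c,\mathcal H)\ge d(f_i^*,\mathcal H)-R_i\ge \tfrac12\, d(f_i^*,\mathcal H).$$

Together with (3), these two bounds give

$$\sum_{i\text{ unsettled}}\ \sum_{c\in\mathcal K_i}d(c,\mathcal H)\ge\frac{\epsilon}{10}\sum_{i\text{ unsettled}}w_i\,d(f_i^*,\mathcal H)\ge\frac{\epsilon^2}{60}\,\Psi>0 .$$

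On the other hand, the triangle inequality bounds the total sampling weight:

$$\sum_{c\in\mathcal C}d(c,\mathcal H)\le\sum_{i\in[k]}\sum_{c\in\mathcal O_i^*}\big(d(c,f_i^*)+d(f_i^*,\mathcal H)\big)=opt+\Psi\le\frac32\,\Psi .$$

The cores are disjoint, so the required probability is at least $(\epsilon^2/60)/(3/2)=p$. □

**Lemma 6.** *The set $\mathcal H$ returned by Algorithm 1 is good with probability at least $p^k/k!$.*

*Proof.* Call a state $(\mathcal H,U)$ of the loop *safe* if $\mathcal H$ is good or every unsettled index belongs to $U$. The initial state is safe because $U=[k]$. If the final state is safe, then $\mathcal H$ is good by (4), because $U=\emptyset$. Since $|U|$ takes the values $k,k-1,\dots,1$ in the $k$ rounds, it suffices to show that a round starting in any safe state ends in a safe state with probability at least $p/|U|$.

If $\mathcal H$ is good, it stays good. Otherwise, by Lemma 5, with probability at least $p$ the sampled client $c$ lies in $\mathcal K_j$ for an unsettled index $j$. The state is safe, so $j\in U$, and step 4 independently picks $i=j$ with probability $1/|U|$.

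Suppose that both events occur. Since $j$ is unsettled, $f_j^*\notin\mathcal H$. By (2), $f_j^*$ is then a candidate in step 5. The chosen facility $f$ therefore satisfies $d(c,f)\le d(c,f_j^*)\le R_j$, and so

$$d(f_j^*,f)\le d(f_j^*,c)+d(c,f)\le2R_j .$$

Thus the one index that leaves $U$ becomes settled, and the new state is safe. □

### 4.2 Solving the Assignment Problem

**Lemma 7.** *Given a nonempty set $\mathcal H\subseteq\mathcal F$, one can compute in polynomial time a mapping $\phi:\mathcal C\to\mathcal H$ with fairness violation by one and cost at most $opt+\Psi(\mathcal H)$.*

*Proof.* Consider the mapping that sends all of $\mathcal O_i^*$ to one facility of $\mathcal H$ nearest to $f_i^*$, for each $i\in[k]$. Every facility receives a disjoint union of optimal clusters. Adding the fairness inequalities of these clusters shows that the mapping satisfies (1). Its cost is at most

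$$\sum_{i\in[k]}\sum_{c\in\mathcal O_i^*}\big(d(c,f_i^*)+d(f_i^*,\mathcal H)\big)=opt+\Psi(\mathcal H).$$

Hence the linear program that minimizes $\sum_{c,f}d(c,f)x_{cf}$ over all fair fractional assignments to $\mathcal H$ has value at most $opt+\Psi(\mathcal H)$. Compute an optimal solution $x$.

To round $x$, build a network with a node of supply $1$ for each client, intermediate nodes $(f,h)$ and $f$ for $f\in\mathcal H$ and $h\in[m]$, and a sink $z$ of demand $|\mathcal C|$. It has the following arcs:

- $c\to(f,h)$ for each $c\in\mathcal C_h$, with bounds $0$ and $1$ and cost $d(c,f)$;
- $(f,h)\to f$, with bounds $\lfloor x_f(\mathcal C_h)\rfloor$ and $\lceil x_f(\mathcal C_h)\rceil$ and cost $0$;
- $f\to z$, with bounds $\lfloor x_f(\mathcal C)\rfloor$ and $\lceil x_f(\mathcal C)\rceil$ and cost $0$.

Sending $x_{cf}$, $x_f(\mathcal C_h)$ and $x_f(\mathcal C)$ along these arcs, respectively, gives a feasible flow with the same cost as $x$. By Theorem 4, we can find an integral feasible flow of no larger cost. In it, each client $c$ sends its unit to a single node $(f,h)$, and we set $\phi(c)=f$. The cost of $\phi$ equals the cost of this flow. The arcs of the second and third kinds carry $|\phi^{-1}(f)\cap\mathcal C_h|$ and $|\phi^{-1}(f)|$ units, so their bounds are exactly the conditions of Definition 3. □

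### 4.3 The Analysis of Running Time

*Proof of Theorem 1.* Run $T=\lceil n\,k!/p^k\rceil$ independent trials of Algorithm 1 and return the cheapest pair. Every trial meets the quotas exactly and, by Lemma 7, has fairness violation by one.

By Lemma 6, the probability that no trial finds a good set is at most $(1-p^k/k!)^T\le e^{-n}$. By Lemma 7, a trial that finds a good set $\mathcal H$ has cost at most

$$opt+\Psi(\mathcal H)\le(3+\epsilon)\,opt .$$

A trial consists of $k$ sampling rounds, one linear program and one minimum-cost flow computation, so it takes polynomial time. The total time is $T\cdot n^{O(1)}=k!\,(90/\epsilon^2)^k\,n^{O(1)}$. □

## 5 Conclusions

Distance sampling with a random order of the facility colors, followed by flow rounding, is enough to prove the theorem of [Wu *et al.*, 2025]. The same argument lowers the ratio from $4+\epsilon$ to $3+\epsilon$ and removes the $\log k$ from the base of the running time. It does not decide whether a ratio below $3$ is possible for DF-$k$-MED in FPT$(k)$-time with fairness violation by one.
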